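# Lifting sets versus lifting functions in conic mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Sequence-independent lifting of a linear inequality uses a superadditive function. For conic inequalities, Atamtürk and Narayanan use superadditive sets instead. We ask how much is lost if these sets are replaced by vector-valued superadditive functions. We consider nonnegative integer variables whose columns lie in the cone of the constraints and whose lifting coefficients lie in the cone of the inequality. The loss is the factor by which these coefficients must be scaled down. We show that the worst-case loss in lifting $n$ variables is $\Theta(\log^2 n)$ for every second-order cone of dimension at least three, with constants independent of the dimension. For the semidefinite cone of fixed order $r\ge2$ and coefficients of condition number at most $\kappa$, it is $\Theta(\log^{2r-2}\kappa)$. For a fixed polyhedral cone it is bounded.

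**Keywords** Valid inequalities · Conic optimization · Superadditive lifting

**Mathematics Subject Classification** 90C11 · 90C22 · 90C25

## 1 Introduction

Consider a bounded conic mixed-integer set

$$S=\{(y,x)\in Y\times\mathbb Z^n_+ :\ b-A^0y-Ax\in\mathcal C\},\tag{1}$$

where $Y$ is a mixed-integer set and $\mathcal C\subseteq\mathbb R^m$ is a proper cone (closed, convex, pointed and full-dimensional). Let $\mathcal K\subseteq\mathbb R^p$ be another proper cone. Lifting extends a *seed* inequality $h-F^0y\in\mathcal K$, valid when $x=0$, to an inequality

$$h-F^0y-\sum_{i=1}^n F_ix_i\in\mathcal K\tag{2}$$

valid for all of $S$.

If $\mathcal K=\mathbb R_+$, all the coefficients can be obtained at once by evaluating a superadditive function at the columns of $A$ [3,6,17]. Atamtürk and Narayanan [4] extend this technique to general $\mathcal K$ by replacing the function with a superadditive family of *sets*. Sets arise naturally, because vectors need not have a greatest lower bound in the order of $\mathcal K$. This, however, only says that there may be no best function. Even in the linear case one usually settles for a superadditive approximation, and a function is a much simpler object than a family of sets. It is therefore natural to ask whether some vector-valued superadditive function always does nearly as well as the sets.

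To our knowledge this question has not been studied. Superadditive duality for conic integer programs [8,13] uses real-valued functions and yields linear inequalities. Lifting for nonlinear sets, as in Richard and Tawarmalani [16] and Li et al. [10], also uses real-valued lifting functions. It is classical that order-theoretic tools such as interpolation and the Hahn–Banach theorem fail for cones that are not simplicial [1,5], but this does not say whether the loss is bounded. Two quantitative results in other settings are related in spirit. Nazarov et al. [14] show that a convex-body maximal operator is unbounded already for $2\times2$ matrix weights. Makarychev et al. [11] approximate a growing symmetric polytope by nested ellipsoids, with a loss that depends on the logarithm of its aspect ratio.

**Contributions** We assume that the columns of $A$ lie in $\mathcal C$ and that $F_i\in\mathcal K$, so that lifting strengthens the seed. Let $\gamma(\mathcal K,n)$ be the worst-case factor by which $n$ coefficients obtained from superadditive sets must be scaled down before a superadditive function dominates them. For the second-order cone $\mathcal Q^p$ with $p\ge3$ we prove

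$$\left(\tfrac12-o(1)\right)\ln^2 n\ \le\ \gamma(\mathcal Q^p,n)\ \le\ C\ln^2(2n),$$

where $C$ is an absolute constant. Thus the sets of [4] cannot be replaced by functions at any constant cost, even for $\mathcal Q^3$. On the other hand, the cost grows slowly and does not grow with the dimension. The lower bound holds for sets with linear constraints and integer data, in which the number of rows and the ranges of the seed variables may grow with $n$.

For the semidefinite cone $\mathbb S^r_+$ of fixed order $r\geq 2$, the exponent depends on $r$. If the nonzero coefficients have condition number at most $\kappa$, the worst-case loss is $\Theta(\ln^{2r-2}\kappa)$. We also obtain $\gamma(\mathbb S^r_+,n)=\Omega(\ln^{2r-2}n)$.

**Outline** In Sect. 2 we define the loss. Sections 3 and 4 give the lower and upper bounds for second-order cones. Section 5 treats semidefinite cones and Sect. 6 polyhedral ones. We close with open questions in Sect. 7.

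Throughout, $u\preceq v$ means $v-u\in\mathcal K$, a prime denotes transposition, and $Fx=\sum_iF_ix_i$.

## 2 Lifting sets and lifting functions

Let $a_1,\dots,a_n$ be the columns of $A$. The *lifting set* of the seed [4] is

$$\Phi(v)=\{d\in\mathbb R^p:\ d\preceq h-F^0y\ \text{ for all } y\in Y \text{ with } b-v-A^0y\in\mathcal C\}.$$

A family of sets $\Omega(v)\subseteq \mathbb R^p$, $v\in\mathcal C$, is *superadditive* if $\Omega(u)+\Omega(v)\subseteq\Omega(u+v)$ for all $u,v\in\mathcal C$.

**Definition 1** An *instance* consists of a set (1) with $a_i\in\mathcal C\setminus\{0\}$, a seed, and coefficients $F_i\in\mathcal K$ for which some superadditive family $\Omega$ satisfies

$$\Omega(v)\subseteq\Phi(v)\ \ (v\in\mathcal C),\qquad 0\in\Omega(0),\qquad F_i\in\Omega(a_i)\ \ (1\le i\le n).$$

In this case $Fx\in\Omega(Ax)\subseteq\Phi(Ax)$ for all $x\in\mathbb Z^n_+$, so (2) is valid. This is the sequence-independent lifting of [4, Theorem 3].

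**Definition 2** A *lifting function* is a map $\omega:\mathcal C\to\mathbb R^p$ such that

$$\omega(0)=0,\qquad \omega(u)+\omega(v)\preceq\omega(u+v),\qquad \omega(v)\in\Phi(v)\qquad(u,v\in\mathcal C).$$

The *loss* of an instance is the infimum of all $\gamma\ge1$ for which some lifting function satisfies $\omega(a_i)\succeq F_i/\gamma$ for every $i$. We let $\gamma(\mathcal K,n)$ be the supremum of the loss over all instances with at most $n$ lifted variables.

Lifting functions correspond to the superadditive families of the special form $\omega(v)-\mathcal K$. To construct them we use the finite sets

$$P(v)=\{x\in\mathbb Z^n_+:\ v-Ax\in\mathcal C\},\qquad v\in\mathcal C.$$

Observe that $0\in P(v)$, $P(0)=\{0\}$, and the unit vector $e_i$ belongs to $P(a_i)$.

**Proposition 1** *The following hold in every instance.*

*(a) For $c\in\mathbb R^n_+$, the function $v\mapsto\max\{c'x: x\in P(v)\}$ is nonnegative and superadditive, and it vanishes at $0$.*

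*(b) If $d\preceq s$ for every common upper bound $s$ of $\{Fx:x\in P(v)\}$, then $d\in\Phi(v)$.*

*Proof* Part (a) follows from $P(u)+P(v)\subseteq P(u+v)$. For (b), let $y\in Y$ satisfy $b-v-A^0y\in\mathcal C$. Then $(y,x)\in S$ for all $x\in P(v)$. By the validity of (2), $h-F^0y$ is a common upper bound. □

We view both of our cones as cones of nonnegative functions. A matrix in $\mathbb S^r_+$ is identified with its quadratic form. The cone $\mathcal Q^p$ is linearly isomorphic to the cone of nonnegative functions

$$q(\xi)=\alpha\|\xi\|^2+2\beta'\xi+\delta,\qquad \xi\in\mathbb R^{p-2},\tag{3}$$

since nonnegativity means $\alpha,\delta\ge0$ and $\|\beta\|^2\le\alpha\delta$. In both cases $\preceq$ is the pointwise order. By Proposition 1(b),

$$d\le N_v\ \text{ implies }\ d\in\Phi(v),\qquad\text{where } N_v(\xi):=\max_{x\in P(v)}(Fx)(\xi).\tag{4}$$

For $\mathbb S^r_+$ and a single $v$, John's theorem [7] gives a quadratic form between $N_v/r$ and $N_v$. The difficulty lies in making such choices superadditive in $v$.

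## 3 A lower bound for second-order cones

We first describe a family of instances whose lifting functions can be smoothed. Let $A\in\mathbb Z^{m\times k}_+$ have no zero row or column. Suppose that $F_1,\dots,F_k\in\mathcal K$ and $c\ge1$ satisfy

$$Ax\le Ay\ \Longrightarrow\ Fx\preceq cFy\qquad(x,y\in\mathbb R^k_+).\tag{5}$$

For a positive integer $M$ let

$$S_M=\{(y,x,z)\in\{0,\dots,M\}^k\times\mathbb Z^k_+\times\mathbb Z^m_+:\ Ax+z\le Ay\}.$$

Take the seed $cFy\in\mathcal K$, and lift $x_i$ with coefficient $F_i$ and $z_j$ with coefficient $0$. This is an instance with $\mathcal C=\mathbb R^m_+$ and $k+m$ lifted variables. Indeed, $\Omega(v)=\{Fx: x\ge0,\ Ax\le v\}$ is superadditive, and it is contained in $\Phi(v)$ by (5).

**Lemma 1** *Suppose that all these instances have loss at most $\gamma$, and let $g>c\gamma$. Then there is a smooth map $W$ from the open positive orthant of $\mathbb R^m$ to $\mathcal K$, positively homogeneous of degree one, whose partial derivatives lie in $\mathcal K$ and which satisfies*

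$$Fy\preceq W(Ay)\preceq gFy\qquad\text{whenever } y\ge0,\ Ay>0.$$

*Proof* Choose $\gamma_1>\gamma$ and $\varepsilon>0$ with $(1+\varepsilon)c\gamma_1\le g$. For each $M$ take a lifting function $\omega_M$ that achieves the factor $\gamma_1$. Since $\omega_M(e_j)\succeq0$, it is $\mathcal K$-valued and nondecreasing on $\mathbb Z^m_+$. Superadditivity and $\omega_M(Ay)\in\Phi(Ay)$ give

$$Fy\preceq\gamma_1\omega_M(Ay)\preceq c\gamma_1Fy\qquad(y\in\{0,\dots,M\}^k).$$

Every $v\in\mathbb Z^m_+$ lies below some $Ay$, and order intervals of $\mathcal K$ are compact. Hence a subsequence of $\gamma_1\omega_M$ converges pointwise on $\mathbb Z^m_+$. The limit $\omega$ is superadditive and nondecreasing, and $Fy\preceq\omega(Ay)\preceq c\gamma_1Fy$ for all $y\in\mathbb Z^k_+$.

For $v\in\mathbb R^m_+$ and $\eta\in\mathcal K^*$, the function $t\mapsto\eta'\omega(\lfloor tv\rfloor)$ is nonnegative, superadditive and $O(t)$. By Fekete's lemma, $W_0(v)=\lim_{t\to\infty}\omega(\lfloor tv\rfloor)/t$ exists. It is homogeneous and nondecreasing. From $A\lfloor ty\rfloor\le\lfloor tAy\rfloor\le A\lceil ty\rceil$ we obtain $Fy\preceq W_0(Ay)\preceq c\gamma_1Fy$ for all real $y\ge0$.

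Finally, let $W(v)=\mathbb E\,W_0(\zeta_1v_1,\dots,\zeta_mv_m)$, where $\zeta$ has a smooth density supported in $[1,1+\varepsilon]^m$. In logarithmic coordinates this is a convolution, so $W$ is smooth. It is homogeneous and nondecreasing, and $W_0\preceq W\preceq(1+\varepsilon)W_0$. □

A nondecreasing map has a derivative of a restricted kind: it combines fixed elements of $\mathcal K$ with nonnegative linear forms as weights. The next proof shows that this restriction has a cost at every scale. Its Cauchy–Schwarz step is a form of Peres's partial transpose test [15].

**Theorem 1** *As $n\to\infty$, $\gamma(\mathcal Q^p,n)\ge(\frac12-o(1))\ln^2n$, uniformly in $p\ge3$.*

*Proof* The cone $\mathcal Q^3$ is both a coordinate section and a coordinate projection of $\mathcal Q^p$. We may therefore pad an instance for $\mathcal Q^3$ with zeros and project its lifting functions back. So assume $p=3$, and let

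$$k=m=\lfloor n/2\rfloor,\qquad F_i(\xi)=(\xi-i)^2,\qquad A_{ji}=(j-i)^2\qquad(1\le i,j\le k).$$

We check (5) with $c=2$. Write $\xi\in\mathbb R$ as $\lambda j+\mu l$ with $\lambda+\mu=1$. Here $j,l$ are consecutive indices enclosing $\xi$ if $\xi\in[1,k]$, and $(j,l)=(1,k)$ otherwise. The two terms in $\xi-i=\lambda(j-i)+\mu(l-i)$ never have opposite signs. Thus

$$\lambda^2A_{ji}+\mu^2A_{li}\le F_i(\xi)\le2(\lambda^2A_{ji}+\mu^2A_{li})\qquad\text{for all } i,$$

which implies (5).

Let $g>2\gamma(\mathcal Q^3,n)$ and take $W$ from Lemma 1. Put $\ell=(k-1)/3$, and let $1+\ell\le s\le1+2\ell$ and $1\le t\le\ell^2$. There is a probability vector $y$ on $\{1,\dots,k\}$ with mean $s$ and variance $t$: mix the distribution of mean $s$ on the integers nearest to $s$ with the one on $\{1,k\}$. Setting $u=\xi-s$ and $u_j=j-s$, we have $Fy=u^2+t$ and $(Ay)_j=u_j^2+t$. Write

$$f:=W\big((u_j^2+t)_j\big)=\alpha u^2+2\beta u+t\rho,$$

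where $\alpha,\beta,\rho$ are smooth functions of $(s,t)$. From $u^2+t\le f\le g(u^2+t)$ we get

$$1\le\alpha\le g,\qquad1\le\rho\le g,\qquad|\beta|\le g\sqrt t.$$

Let $G_j=\alpha_ju^2+2\beta_ju+\delta_j\in\mathcal Q^3$ be the partial derivatives of $W$ at this point. Euler's identity and the chain rule give

$$f=\sum_j(u_j^2+t)G_j,\qquad\partial_tf=\sum_jG_j,\qquad\partial_sf=-2\sum_ju_jG_j.$$

Comparing coefficients of powers of $u$, we find

$$\sum_j\alpha_j=\partial_t\alpha,\qquad\sum_ju_j^2\delta_j=-t^2\partial_t\rho,\qquad2\sum_ju_j\beta_j=\alpha-\partial_s\beta.$$

In particular $\partial_t\alpha\ge0\ge\partial_t\rho$. Since $\beta_j^2\le\alpha_j\delta_j$, the Cauchy–Schwarz inequality yields

$$\alpha-\partial_s\beta\le2t\sqrt{(\partial_t\alpha)(-\partial_t\rho)}.\tag{6}$$

Average (6) over $s\in[1+\ell,1+2\ell]$, denoting averages by bars. The average of $\partial_s\beta$ is at most $2g\sqrt t/\ell$. Fix $\varepsilon\in(0,1)$ and let $T=(\varepsilon\ell/2g)^2$. For $1\le t\le T$ this average is at most $\varepsilon\bar\alpha$, so

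$$\frac{1-\varepsilon}{t}\le2\sqrt{\partial_t(-1/\bar\alpha)\cdot\partial_t(-\bar\rho)}.$$

Integrating over $[1,T]$ and applying Cauchy–Schwarz again gives $(1-\varepsilon)\ln T\le2\sqrt g$. This bound is trivial if $T<1$. Hence

$$\sqrt g\ge(1-\varepsilon)\ln\frac{\varepsilon\ell}{2g}.$$

As $\varepsilon$ is arbitrary, $g\ge(1-o(1))\ln^2n$. □

## 4 An upper bound for second-order cones

We construct a lifting function as the optimal value of a least-squares problem, as in the parallel sum of matrices [2]. The problem is built from a family of functions with small overlap on a finite metric space. We call the members of this family *atoms*.

**Lemma 2** *There is an absolute constant $C$ with the following property. Let $X$ be a metric space with $\nu\ge2$ points and let $\Lambda=C\ln\nu$. Then there are finitely many atoms $\phi_\tau:X\to[0,1]$, with centers $c_\tau\in X$ and weights $\mu_\tau>0$, that include the indicators of all singletons and satisfy:*

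*(i) $\sum_{\tau:\,\phi_\tau(t)\ne0}\mu_\tau\le\Lambda$ for every $t\in X$;*

*(ii) for every $z\in X$ there are reals $\lambda_\tau$ and $\theta_\tau\ge1$ such that*

$$\sum_\tau\mu_\tau\lambda_\tau\phi_\tau\equiv1,\qquad\sum_\tau\mu_\tau\lambda_\tau^2\theta_\tau^2\le\Lambda,$$

*and $\operatorname{dist}(c_\tau,z)\le\theta_\tau\operatorname{dist}(t,z)$ whenever $\lambda_\tau\phi_\tau(t)\ne0$.*

*Example 1* For $X\subset\mathbb R$, which is all that $\mathcal Q^3$ requires, the dyadic decomposition from the Rademacher–Menshov inequality suffices. Take the indicator of each dyadic block of consecutive points twice, with weight one and with its two endpoints as centers. Given $z$, the set $X$ is the disjoint union of $\{z\}$ and at most $\lceil\log_2\nu\rceil$ blocks. Use each of these with the center nearest to $z$ and $\lambda_\tau=\theta_\tau=1$. This gives $\Lambda=2(1+\lceil\log_2\nu\rceil)$.

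For general $X$ we need a result of Mendel and Naor [12, Lemma 3.1]. Let $B(z,\varrho)$ denote a closed ball, and $\mathcal P(z)$ the cell of a partition $\mathcal P$ that contains $z$. For every $R>0$ there is a random partition of $X$ into cells of diameter at most $R$ such that

$$\Pr[B(z,\varrho)\subseteq\mathcal P(z)]\ge\left(\frac{|B(z,R/8)|}{|B(z,R)|}\right)^{16\varrho/R}\qquad(z\in X,\ 0<\varrho\le R/8).\tag{7}$$

We also borrow from Krauthgamer et al. [9] the idea of selecting scales by the cardinality of balls.

*Proof of Lemma 2* **Scales.** Let $L=\lfloor\log_2\nu\rfloor$. For $1\le j\le L$, let $r_j(z)$ be the least radius with $|B(z,r_j(z))|\ge2^j$, and let $r_{L+1}\equiv8\operatorname{diam}X$. Each $r_j$ is positive and 1-Lipschitz. Put $k_j(z)=\lfloor\log_2r_j(z)\rfloor-2$, so that

$$4\cdot2^{k_j(z)}\le r_j(z)<8\cdot2^{k_j(z)}.$$

Consequently $|k_j(t)-k_j(z)|\le1$ whenever $\operatorname{dist}(t,z)\le2^{k_j(z)}$. A *step* of $z$ is a pair $(k,l)=(k_{j+1}(z),k_j(z))$ with $1\le j\le L$ and $k>l$. The steps of $z$ form a chain from $k_{L+1}$ down to $k_1(z)$.

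For $t\in X$ define

$$\begin{aligned}I(t)&=\{k:\ \text{some } z\in B(t,2^k)\text{ has a step }(k,\cdot)\},\\ J(t)&=\{(k,l):\ \text{some } z\in B(t,2^l)\text{ has the step }(k,l)\}.\end{aligned}$$

Each element of $I(t)$ is within one of some $k_{j+1}(t)$, so $|I(t)|\le3L$. Each element of $J(t)$ is entrywise within one of some pair $(k_{j+1}(t),k_j(t))$. Since $k_j(t)$ is monotone in $j$, an integer occurs in a given position in at most two distinct pairs of the latter kind. It therefore occurs in a given position in at most $3\cdot2\cdot3=18$ pairs of $J(t)$.

Define

$$\Delta_k(z)=1+\ln\frac{|B(z,2^k)|}{|B(z,2^{k-3})|},\qquad D_k(t)=\ln\frac{|B(t,2^{k+1})|}{|B(t,2^{k-4})|},$$

$$w_k(t)=1+D_k(t)+\sum_{l:\,(k,l)\in J(t)}D_l(t).$$

By telescoping, $\sum_kD_k(t)\le5\ln\nu$, and hence

$$\sum_{k\in I(t)}w_k(t)\le3L+95\ln\nu.\tag{8}$$

Also $\Delta_k(z)\le1+D_k(t)$ if $\operatorname{dist}(t,z)\le2^{k-4}$. Thus, for every step $(k,l)$ of $z$,

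$$w_k(t)\ge\max\{\Delta_k(z),\Delta_l(z)\}\qquad\text{for } t\in B(z,2^{l-4}).\tag{9}$$

**Centers.** Let $E$ have diameter at most $2^k$ and contain a point with a step $(k,\cdot)$. Among such points choose one, $c=c(k,E)$, whose step has the smallest second entry. We claim that

$$\operatorname{dist}(c,z)\le16\cdot2^l\qquad\text{if } z\in E\text{ has the step }(k,l).\tag{10}$$

This is clear if $l=k-1$, so let $l\le k-2$. Let $i$ and $j$ index these steps of $c$ and $z$. The balls $B(c,r_i(c))$ and $B(z,r_j(z))$ have radii less than $8\cdot2^l\le2\cdot2^k$. If they were disjoint, their union would contain at least $2^{\min\{i,j\}+1}$ points, all within $3\cdot2^k$ of both $c$ and $z$. This is impossible, since $r_{i+1}(c)$ and $r_{j+1}(z)$ are at least $4\cdot2^k$. So the balls meet, which proves (10).

**Atoms.** For each of the finitely many $k$ that occur in a step, take an independent partition $\mathcal P_k$ satisfying (7) with $R=2^k$. For $k=k_{L+1}$ use $\{X\}$. Give each cell $E$ an independent uniform label $\epsilon_E\in\{0,2\}$, regarding cells at different scales as distinct.

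Let $\mathcal W_k$ consist of the cells $E^*\in\mathcal P_l$, for any $l$, that contain a point with the step $(k,l)$. If $t\in E^*$, then $(k,l)\in J(t)$. So at most 18 members of $\mathcal W_k$ contain $t$. Define two kinds of *pieces* of scale $k$:

(a) for each $E\in\mathcal P_k$ containing a point with a step $(k,\cdot)$, the function $\mathbf 1_E(t)\prod_{E^*\in\mathcal W_k:\,t\in E^*}\epsilon_{E^*}$, with center $c(k,E)$;

(b) for each $E^*\in\mathcal W_k$, the function $\mathbf 1_{E^*}(t)\,\epsilon_{\mathcal P_k(t)}$, with any point of $E^*$ as center.

At most 19 pieces of scale $k$ are nonzero at $t$, and none is unless $k\in I(t)$.

For each outcome $o$ of the random choices, each piece of scale $k$, and each integer $s\ge0$, form an atom by restricting the piece to $\{t:2^s\le w_k(t)<2^{s+1}\}$. It keeps the center of the piece and has weight $2^s\Pr(o)$. Discard the zero atoms, and add each $\mathbf 1_{\{z\}}$ with center $z$ and weight one. Now (i) follows from (8). The atoms are bounded by $2^{18}$, and dividing them by this number at the end changes only $C$.

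**Proof of (ii).** Fix $z$. Let $\mathcal G_k$ be the event that $\mathcal P_k(z)$ contains $B(z,2^{k-4}/\Delta_k(z))$ and has label $0$. These events are independent, and $\Pr(\mathcal G_k)\ge1/(2e)$ by (7). Put $\psi_k=\mathbb E[\mathbf 1_{\mathcal P_k(z)}\mid\mathcal G_k]$.

For a step $(k,l)$ of $z$, let $\mathcal G=\mathcal G_k\cap\mathcal G_l$, $E=\mathcal P_k(z)$ and $E^*=\mathcal P_l(z)$. Let $f$ be piece (a) of $E$ and $f^*$ piece (b) of $E^*$, both of scale $k$. On $\mathcal G$, averaging over the labels of all other cells turns $f$ into $\mathbf 1_E(1-\mathbf 1_{E^*})$ and $f^*$ into $\mathbf 1_{E^*}(1-\mathbf 1_E)$. Therefore

$$\mathbb E[f-f^*\mid\mathcal G]=\psi_k-\psi_l.$$

The sum of these differences over the steps of $z$ is $\psi_{k_{L+1}}-\psi_{k_1(z)}=1-\mathbf 1_{\{z\}}$.

Accordingly, for outcomes in $\mathcal G$, set $\lambda_\tau=2^{-s}/\Pr(\mathcal G)$ on the atoms of $f$ and $\lambda_\tau=-2^{-s}/\Pr(\mathcal G)$ on those of $f^*$. Different steps use different atoms. Set $\lambda_\tau=\theta_\tau=1$ on $\mathbf 1_{\{z\}}$, and $\lambda_\tau=0$ on all remaining atoms. Then $\sum_\tau\mu_\tau\lambda_\tau\phi_\tau\equiv1$.

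It remains to choose $\theta_\tau$. Let $\Delta=\max\{\Delta_k(z),\Delta_l(z)\}$. On $\mathcal G$, the piece $f$ vanishes on $E^*$ and $f^*$ vanishes on $E$, so both vanish on $B(z,2^{l-4}/\Delta)$. By (10), their centers are within $16\cdot2^l$ of $z$. Thus $\theta_\tau=256\Delta$ is admissible. If $2^{s+1}\le\Delta$, then by (9) the atom vanishes on all of $B(z,2^{l-4})$, and $\theta_\tau=256$ is admissible.

The step therefore contributes at most

$$\frac{2\cdot256^2}{\Pr(\mathcal G)}\Big(\sum_{s\ge0}2^{-s}+\Delta^2\sum_{2^{s+1}>\Delta}2^{-s}\Big)=O(\Delta)$$

to $\sum_\tau\mu_\tau\lambda_\tau^2\theta_\tau^2$. The values of $\Delta$ over all steps sum to at most $2(L+3\ln\nu)$. □

**Theorem 2** *There is an absolute constant $C$ such that $\gamma(\mathcal Q^p,n)\le C\ln^2(2n)$ for all $p\ge3$ and $n\ge1$.*

*Proof* In the representation (3), the extreme rays of $\mathcal Q^p$ are generated by the functions $\|\xi-t\|^2$ and by the constant $1$. Each $F_i$ is a sum of at most two extreme vectors. After applying an automorphism of the cone, we may assume that none of these vectors is a nonzero constant. Hence

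$$F_i(\xi)=\sum_{t\in X}m_{it}\|\xi-t\|^2,$$

where $X\subset\mathbb R^{p-2}$, $2\le|X|\le2n$, $m_{it}\ge0$, and at most two $m_{it}$ are nonzero for each $i$.

Apply Lemma 2 to $X$, and let $X_\tau$ be the support of $\phi_\tau$. With $m_t(x)=\sum_im_{it}x_i$, define

$$g_\tau(v)=\max_{x\in P(v)}\sum_{t\in X_\tau}m_t(x)\|t-c_\tau\|^2,\qquad g^0_\tau(v)=\max_{x\in P(v)}\sum_{t\in X_\tau}m_t(x).$$

These functions are nonnegative and superadditive by Proposition 1(a).

Choose a linear map $\sigma$ from $\mathbb R^{p-2}$ to real symmetric matrices of some order, with $\sigma(\xi)^2=\|\xi\|^2I$. Such a map is given by anticommuting symmetric involutions. Let $|\cdot|$ be the Frobenius norm, scaled so that $|I|=1$. Then $|\sigma(\xi)U|=\|\xi\|\,|U|$. For matrices $Z=(Z_t)_{t\in X}$ of the same order, let $\mathcal E_v(Z)$ be the optimal value of

$$\begin{aligned}\min\ \ &\sum_\tau\mu_\tau\big(g_\tau(v)|U_\tau|^2+g^0_\tau(v)|V_\tau|^2\big)\\ \text{s.t.}\ \ &\sum_\tau\mu_\tau\phi_\tau(t)\big(\sigma(t-c_\tau)U_\tau+V_\tau\big)=Z_t\qquad(t\in X).\end{aligned}\tag{11}$$

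The singleton atoms make (11) feasible for every $Z$. Thus $\mathcal E_v$ is a positive semidefinite quadratic form. It is unchanged when all $Z_t$ are multiplied on the right by the same orthogonal matrix. Define

$$q_v(\xi)=\mathcal E_v\big((\sigma(t-\xi))_{t\in X}\big).$$

This is a nonnegative polynomial of degree at most two in $\xi$. Its quadratic part is $\mathcal E_v((\sigma(\xi))_t)=\|\xi\|^2\mathcal E_v((I)_t)$, so $q_v\in\mathcal Q^p$. The constraints of (11) do not depend on $v$, and the objective is superadditive in $v$. Hence $q_0=0$ and $q_u+q_v\le q_{u+v}$.

We next bound $q_v$ from above. Given $\xi$, let $z$ be a nearest point of $X$, and take $\lambda_\tau,\theta_\tau$ from Lemma 2(ii). Then $U_\tau=\lambda_\tau I$, $V_\tau=\lambda_\tau\sigma(c_\tau-\xi)$ is feasible. If $\lambda_\tau\ne0$ and $t\in X_\tau$, then

$$\|c_\tau-\xi\|\le\theta_\tau\|t-z\|+\|z-\xi\|\le3\theta_\tau\|t-\xi\|,\qquad\|t-c_\tau\|\le4\theta_\tau\|t-\xi\|.$$

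Therefore

$$q_v(\xi)\le25\sum_\tau\mu_\tau\lambda_\tau^2\theta_\tau^2\,N_v(\xi)\le25\Lambda N_v(\xi).$$

By (4), $\omega(v)=q_v/(25\Lambda)$ is a lifting function.

Finally, let $v=a_i$ and $t\in X$. Since $e_i\in P(v)$, we have $g_\tau(v)\ge m_{it}\|t-c_\tau\|^2$ and $g^0_\tau(v)\ge m_{it}$ whenever $t\in X_\tau$. Take norms in the constraint for $t$ at an optimal solution of (11). Cauchy–Schwarz and Lemma 2(i) give

$$\sqrt{m_{it}}\,\|t-\xi\|\le\sum_{\tau:\,t\in X_\tau}\mu_\tau\Big(\sqrt{g_\tau(v)}\,|U_\tau|+\sqrt{g^0_\tau(v)}\,|V_\tau|\Big)\le\sqrt{2\Lambda\,q_v(\xi)}.$$

Squaring and adding over the at most two $t$ with $m_{it}>0$ yields $F_i\le4\Lambda q_{a_i}=100\Lambda^2\omega(a_i)$. □

## 5 Semidefinite cones

Fix $r\ge2$. Let $\gamma_r(\kappa)$ be the supremum of the loss over all instances for $\mathbb S^r_+$, with any number of variables, in which every nonzero $F_i$ is positive definite with condition number at most $\kappa$. In this section all constants depend only on $r$, and $\asymp$ denotes equality up to such constants.

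**Theorem 3** *We have $\gamma_r(\kappa)=\Omega(\ln^{2r-2}\kappa)$ as $\kappa\to\infty$, and $\gamma(\mathbb S^r_+,n)=\Omega(\ln^{2r-2}n)$ as $n\to\infty$.*

*Proof* Let $\kappa$ be a large integer. Let the $F_i$ be all symmetric integer matrices with $I\preceq F_i\preceq\kappa I$. Index the rows of $A$ by the nonzero integer vectors $\xi$ with $\|\xi\|_\infty\le r\kappa$, and put $A_{\xi i}=\xi'F_i\xi$. The resulting instances have $\kappa^{O(1)}$ lifted variables, so a lower bound on their loss proves both claims.

Every $\zeta$ of length $r\kappa$ has a row index $\xi$ with $\|\zeta-\xi\|\le\kappa^{-1/2}\min\{\|\zeta\|,\|\xi\|\}$. In the norm of any positive definite matrix of condition number at most $\kappa$, the lengths of $\zeta$ and $\xi$ then differ by a factor of at most two. This gives (5) with $c=16$.

A symmetric matrix is a convex combination of its symmetric entrywise roundings, each within $r$ of it in spectral norm. Hence the cone generated by the $F_i$ contains every positive definite matrix of condition number at most $\kappa_1=(\kappa-r)/(r+1)$.

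Take $g$ and $W$ as in Lemma 1, and average over the orthogonal group:

$$f(X)=\int O'\,W\big((\xi'OXO'\xi)_\xi\big)\,O\ dO.$$

Then $f(OXO')=Of(X)O'$, and $X\preceq f(X)\preceq gX$ if $X$ has condition number at most $\kappa_1$. At each $X$ the derivative of $f$ has the form $H\mapsto\int(\zeta'H\zeta)\,G$, an integral over pairs $(\zeta,G)$ with $G\succeq0$.

Let $X$ be diagonal with distinct entries $x_i=e^{\tau_i}$. By invariance under sign changes, $f(X)$ is diagonal. Write its entries as $f_i=e^{\tau_i+\varphi_i(\tau)}$. Differentiating along a rotation of the $(i,j)$-plane gives

$$\frac{f_i-f_j}{x_i-x_j}=2\int\zeta_i\zeta_jG_{ij}\le2\Big(\int\zeta_j^2G_{ii}\int\zeta_i^2G_{jj}\Big)^{1/2}=2\big(e^{\varphi_i+\varphi_j}\,\partial_j\varphi_i\,\partial_i\varphi_j\big)^{1/2},\tag{12}$$

where $\partial_j=\partial/\partial\tau_j$ and $\partial_j\varphi_i\ge0$ for $j\ne i$.

Put $L=(\ln\kappa_1)/(2r)$. We may assume $g\le L^{2r-2}$, so that $e^L\ge2g$ for large $\kappa$. Let $\tau_i=L(\theta_i-2i)$ with $\theta\in[0,1]^r$. Then $0\le\varphi_i\le\ln g$ and $x_i\ge2gx_{i+1}$. It follows that $f_{i+1}\le f_i/2$, so for $j=i+1$ the left side of (12) is at least $e^{\varphi_i}/2$. In terms of $u_i(\theta)=\varphi_i-2(i-1)\ln L$, this gives

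$$e^{(u_i-u_{i+1})/2}\le2\Big(\frac{\partial u_i}{\partial\theta_{i+1}}+\frac{\partial u_{i+1}}{\partial\theta_i}\Big)\qquad(1\le i<r).\tag{13}$$

Let $D=\max_i(u_i-u_{i+1})$. Since $u_1\ge0\ge u_r$, we have $D\ge0$ and $|u_i|\le(r-1)D$ for all $i$. Sum (13) over $i$ and integrate by parts against the probability density $\rho=\prod_i2\sin^2(\pi\theta_i)$, which vanishes on the boundary of the cube. As $\int\|\nabla\rho\|^2/\rho$ is finite,

$$\frac18\int D^2\rho\le\int e^{D/2}\rho\le C\int D\,\|\nabla\rho\|\le C_1\Big(\int D^2\rho\Big)^{1/2}.$$

So $D\le8C_1$ at some point. There $\ln g-(2r-2)\ln L\ge u_r\ge-8(r-1)C_1$, which gives $g=\Omega(L^{2r-2})$. □

For the matching upper bound, let $\mathcal N_\kappa$ be the convex cone of squared norms on $\mathbb R^r$ whose maximum on the unit sphere is at most $\kappa$ times their minimum.

**Lemma 3** *For $\kappa\ge1$ there is a map $T:\mathcal N_\kappa\to\mathbb S^r_+$ that is superadditive and nondecreasing in the pointwise order, such that*

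$$C^{-1}N\le T(N)\le C(2+\ln\kappa)^{2r-2}N\qquad(N\in\mathcal N_\kappa).$$

*Proof* **Construction.** Given $N$, let $\mathbb E$ denote expectation on the unit sphere with density proportional to $N^{-r/2}$. Give linear forms the inner product $\langle\ell,\tilde\ell\rangle=\mathbb E[\ell\tilde\ell/N]$. Up to a constant, this is their covariance under the uniform distribution on $\{N\le1\}$.

Orthogonalize the coordinates in the order $\xi_r,\dots,\xi_1$. This gives orthogonal forms $\ell_k\in\xi_k+\operatorname{span}\{\xi_j:j>k\}$. Let $\sigma_k^2=\langle\ell_k,\ell_k\rangle$ and $z_k=\ell_k/\sigma_k$. By John's theorem [7], after a linear change of variables $\{N\le1\}$ lies between Euclidean balls of radii $1$ and $\sqrt r$. Hence $N\asymp\sum_kz_k^2$.

Let $\alpha=1/(2+\ln\kappa)$ and define

$$p_k=\min\{N(\xi):\xi_k=1,\ \xi_j=0\text{ for }j>k\},\qquad V=\Big(\int N^{-r/2}\Big)^{-2/r},\qquad g_k=p_k^{1-\alpha}V^\alpha,$$

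where the integral is over the uniform probability measure on the sphere. Then $p_k\asymp\sigma_k^{-2}$. Both $p_k$ and $V$ lie between the extreme values of $N$ on the sphere, so $(V/p_k)^\alpha\asymp1$. Thus $\beta_k:=g_k\sigma_k^2\asymp1$. Set

$$T(N)=\sum_{k=1}^rM^{k-1}g_k\ell_k^2=\sum_{k=1}^rM^{k-1}\beta_kz_k^2,\qquad M=C_0/\alpha^2,$$

with $C_0\ge1$ a constant chosen below. This map is homogeneous of degree one and satisfies the stated bounds. It remains to show that it is concave and nondecreasing.

**Derivatives.** Consider a segment $N_t=N+tH$ in $\mathcal N_\kappa$ with $t=0$ in its interior, and put $\eta=H/N$. Fix minimizers $\zeta_k$ for $p_k(N)$. Define $\hat T$ by replacing $p_k(N_t)$ with $N_t(\zeta_k)$ in the formula for $T$. Then $\hat T(N_t)$ is smooth in $t$, it dominates $T(N_t)$, and the two agree at $t=0$. Below, dots are derivatives for $\hat T$ at $t=0$, and $\mathbb E,z_k,\sigma_k,\beta_k$ refer to $t=0$.

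Up to a scalar factor, the Gram matrix of $z_1,\dots,z_r$ at time $t$ has entries

$$\mathbb E\big[(1+t\eta)^{-r/2-1}z_iz_j/N\big].$$

It is the identity at $t=0$, and $|z_iz_j|\le CN$. Orthogonalization depends smoothly on the Gram matrix, so

$$\ell_k(t)/\sigma_k=z_k+\sum_{j>k}c_{kj}(t)z_j,\qquad c_{kj}(0)=0,\quad|\dot c_{kj}|\le C\,\mathbb E|\eta|,\quad|\ddot c_{kj}|\le C\,\mathbb E\eta^2.\tag{14}$$

Write $R_k^2=\sum_{j>k}z_j^2$ and $b_k=\eta(\zeta_k)$.

If $H\ge0$, then $\dot g_k/g_k=(1-\alpha)b_k+\alpha\mathbb E\eta\ge\alpha\mathbb E\eta$. By (14),

$$\frac1{\beta_k}\frac{d}{dt}(g_k\ell_k^2)\ge\mathbb E\eta\,\big(\alpha z_k^2-C|z_k|R_k\big)\ge\mathbb E\eta\,\Big(\frac\alpha4z_k^2-\frac{C_1}\alpha R_k^2\Big).\tag{15}$$

Now let $H$ be arbitrary. By homogeneity, adding a multiple of $N$ to $H$ does not change the second derivative of $\hat T$. So assume $\mathbb E\eta=0$, and put $s^2=\mathbb E\eta^2$. Then $\dot V=0$ and $\ddot V/V=-(1+r/2)s^2$. Hence

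$$\dot g_k/g_k=(1-\alpha)b_k,\qquad\ddot g_k/g_k\le-\tfrac\alpha2(b_k^2+s^2).$$

Using (14) and the arithmetic–geometric mean inequality, and enlarging $C_1$ if necessary,

$$\begin{aligned}\frac1{\beta_k}\frac{d^2}{dt^2}(g_k\ell_k^2)&\le-\frac\alpha2(b_k^2+s^2)z_k^2+C(|b_k|+s)s\,|z_k|R_k+Cs^2R_k^2\\&\le-s^2\Big(\frac\alpha4z_k^2-\frac{C_1}\alpha R_k^2\Big).\end{aligned}\tag{16}$$

Since $\beta_k\asymp1$, a sufficiently large $C_0$ makes the coefficient of each $z_j^2$ nonnegative in

$$\sum_kM^{k-1}\beta_k\Big(\frac\alpha4z_k^2-\frac{C_1}\alpha R_k^2\Big).$$

By (16), for each $\xi$ the continuous function $t\mapsto T(N_t)(\xi)$ is touched from above at every interior point by a smooth function whose second derivative there is nonpositive. It is therefore concave. If $H\ge0$, then by (15) its derivative is nonnegative wherever it exists, so it is nondecreasing. Concavity and homogeneity give superadditivity. □

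**Theorem 4** *For fixed $r\ge2$, $\gamma_r(\kappa)=\Theta(\ln^{2r-2}\kappa)$ as $\kappa\to\infty$.*

*Proof* The lower bound is Theorem 3. For the upper bound, the functions in (4) satisfy $N_v\in\mathcal N_\kappa\cup\{0\}$, $N_u+N_v\le N_{u+v}$ and $N_{a_i}\ge F_i$. Put $T(0)=0$. By Lemma 3 and (4),

$$\omega(v)=\frac{T(N_v)}{C(2+\ln\kappa)^{2r-2}}$$

is a lifting function, and $\omega(a_i)\succeq F_i/(C^2(2+\ln\kappa)^{2r-2})$. □

## 6 Lifting linear and polyhedral inequalities

For comparison, we show that the unbounded growth above does not occur for polyhedral cones.

**Proposition 2** *If $\mathcal K$ is simplicial, then $\gamma(\mathcal K,n)=1$. If $\mathcal K$ has $M$ extreme rays, then $\gamma(\mathcal K,n)\le M$. For every proper cone, $\gamma(\mathcal K,n)\le n$.*

*Proof* Suppose $F_i=\sum_{j=1}^Mm_{ij}k_j$ with $k_j\in\mathcal K$ and $m_{ij}\ge0$. Let

$$g_j(v)=\max_{x\in P(v)}\sum_im_{ij}x_i,\qquad q_v=\sum_jg_j(v)k_j.$$

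Then $q$ is superadditive and $q_{a_i}\succeq F_i$. Each term $g_j(v)k_j$ lies below $Fx$ for some $x\in P(v)$. By Proposition 1(b), $q/M$ is a lifting function. Taking the $k_j$ to be generators of $\mathcal K$, or the $F_i$ themselves, proves the last two claims.

If $\mathcal K$ is simplicial and the $k_j$ are its generators, then $q_v$ is the least upper bound of $\{Fx:x\in P(v)\}$. In this case $q$ itself is a lifting function. □

## 7 Final remarks

We have compared superadditive lifting sets with superadditive lifting functions when the columns lie in $\mathcal C$ and the coefficients in $\mathcal K$. For linear inequalities the two are equally strong. For second-order cones of dimension at least three, the worst-case gap is $\Theta(\log^2n)$. The comparison is coefficientwise and concerns a single inequality; we make no claim about the closure of all inequalities of either kind. We have not tried to optimize the constant in Theorem 2.

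Two questions remain open. For $r\ge3$ and no bound on the condition numbers, we know only that $\gamma(\mathbb S^r_+,n)$ lies between a multiple of $\ln^{2r-2}n$ and $n$. Also, our lower bounds use many rows, and it would be of interest to determine the loss for a single knapsack inequality.
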